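\documentclass{article}

\usepackage{microtype}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\hf}{\hat{f}}
\newcommand{\hP}{\hat{P}}
\newcommand{\hU}{\hat{U}}
\newcommand{\hxs}{\hat{x}_\star}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A One-Recursion Analysis of\\ Distributed Personalized Gradient Tracking}
\author{Claude}
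\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Personalized gradient tracking, due to Notarnicola, Simonetto, Farina and Notarstefano, lets a network follow the minimizer of a time-varying cost while each agent learns a quadratic user cost from noisy feedback. We give a short proof of its tracking and dynamic regret bounds. A doubly stochastic matrix absorbs zero-sum perturbations at second order, so the textbook estimate for a gradient step applies directly to the stacked iterates. One scalar recursion then replaces three coupled errors and their spectral analysis. The same recursion charges any nonconvexity of the learned model to the learning error, so no tail bound for least squares is needed. An exact example shows that such nonconvexity can persist.
\end{abstract}

\section{Introduction}

When a networked system serves people, part of its objective comes from an engineering model and part reflects preferences that must be learned during operation. The work~\cite{source} models this situation by $N$ agents that face the problems
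\begin{equation}\label{pb}
  \min_{x\in\R^n}\ f(x;t)\triangleq\sum_{i=1}^N\big(V_i(x;t)+U_i(x)\big),\qquad t=0,1,\dots
\end{equation}
Agent $i$ knows $V_i$ but sees only noisy values of $U_i$. Let $x_{i,t}$ be its decision and $\bar x_t$ the average decision, and let $x_\star(t)$ and $f_\star(t)$ be the minimizer and the value of~\eqref{pb}. Performance is measured by the dynamic regret and the consensus metric,
\[
  R_T\triangleq\sum_{t=1}^T\big(f(\bar x_t;t)-f_\star(t)\big),\qquad
  C_T\triangleq\sum_{i=1}^N\|x_{i,T}-\bar x_T\|^2 .
\]

The algorithm of~\cite{source} couples gradient tracking with recursive least squares (RLS). The main result there, Theorem~3.3, bounds $R_T$ by a constant, a learning term and a drift term. It rests on a tracking result, Theorem~3.2. The proofs use separate lemmas for the optimality, consensus and tracking errors, an eigenvalue perturbation theorem for the resulting $3\times3$ matrix, and a tail estimate to show that the learned costs become convex.

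This paper proves both theorems, with explicit step-size and rate, from two observations.

First, an iteration consists of a local gradient step, a mixing step, and a correction of size $O(\alpha)$ whose blocks sum to zero, where $\alpha$ is the step-size. Such a correction adds only $O(\alpha^2)$ to the squared distance from the optimizer (Lemma~\ref{lem:mix}). It therefore joins the $O(\alpha^2)$ term already present in the analysis of gradient descent, and the average iterate needs no recursion of its own.

Second, the argument uses convexity only along the segment from each agent's iterate to the optimizer. For a quadratic model, the error in curvature along a segment is a second difference of the error in value. The regret bound already pays for errors in value.

\paragraph*{Literature survey}
Optimization with user feedback was studied in a centralized setting in~\cite{simonetto}. Early forms of gradient tracking appear in~\cite{next,diging,quli}. Linear convergence is proved by a small-gain argument in~\cite{diging} and by three coupled errors in~\cite{quli}. The latter route is followed for drifting costs in~\cite{yuan} and~\cite{source}.

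Two lines of work are closest to ours. The first treats the disagreement of iterates and trackers jointly and couples it with a recursion for the average~\cite{koloskova,alghunaim26}. In particular, \cite{alghunaim26} obtains a one-step Lyapunov inequality for fixed costs, stochastic gradients and time-varying graphs. It uses the same error coordinates as we do. The underlying substitution, tracker minus gradient, already appears in~\cite{bin}. The second line avoids the average by composing a contractive gradient step with a communication step~\cite{arys,xu}. These proofs are short, but they need symmetric weights and so do not cover the digraphs of~\cite{source}. We take their point of view and replace symmetry by Lemma~\ref{lem:mix}.

Our other tools are standard. Weighted maximum norms are a form of the positive-vector test used, e.g., in~\cite{xinkhan}. Adding a drift to a contraction is the usual pattern in time-varying optimization~\cite{dallanese}. The closed form of RLS is classical~\cite{ljung}.

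\paragraph*{Notation}
Norms are Euclidean or spectral, and $\col(\cdot)$ stacks vectors. We set $\one\triangleq\col(I_n,\dots,I_n)\in\R^{Nn\times n}$, so that $J\triangleq\frac1N\one\one^\top$ is the orthogonal projection onto consensus. A vector $\bv\in\R^{Nn}$ is \emph{zero-sum} if $J\bv=0$.

\section{Problem Assumptions}\label{sec:ass}

The setting is that of~\cite{source}. Section~\ref{sec:compare} compares the two sets of statements in detail.

\begin{assumption}\label{as:costs}
For every agent $i$:

(i) each $V_i(\cdot;t)$ is $m_V$-strongly convex with $L_V$-Lipschitz gradient;

(ii) $U_i(x)=\frac12x^\top P_ix+q_i^\top x+r_i$, with $P_i$ symmetric and $0\prec m_iI\preceq P_i\preceq L_iI$;

(iii) the feedback is $y_{i,t}=U_i(x_{i,t})+\epsilon_{i,t}$, where the noise has zero mean and finite variance.

Moreover, $\sup_t\|x_\star(t)\|<\infty$.
\end{assumption}

At time $t$, agent $i$ holds a model $\hU_{i,t}(x)=\frac12x^\top\hP_{i,t}x+\hat q_{i,t}^\top x+\hat r_{i,t}$ with $\hP_{i,t}$ symmetric. We write
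\[
  \hf_i(x;t)\triangleq V_i(x;t)+\hU_{i,t}(x),\qquad \hf\triangleq\sum_i\hf_i,\qquad E_{i,t}\triangleq\hU_{i,t}-U_i .
\]

\begin{assumption}\label{as:est}
There are constants $\mu>1$, $c_x$, $c_\nabla$ and an almost surely finite time $\tau\ge1$ such that, for every $i$:

(i) $\|\hP_{i,t}\|\le\mu L_i$ for $t\ge\tau$, and the sequences $\hat q_{i,t}$, $\hat r_{i,t}$ are bounded;

(ii) for $t\ge\tau$, the function $\hf(\cdot;t)$ attains its minimum $\hf_\star(t)$ at a point $\hxs(t)$, and for $t>\tau$
\[
  \|\hxs(t)-\hxs(t-1)\|\le c_x,\qquad
  \|\nabla\hf_i(\hxs(t);t)-\nabla\hf_i(\hxs(t);t-1)\|\le c_\nabla .
\]
\end{assumption}

Set $m\triangleq Nm_V$ and $L\triangleq NL_V+\mu\sum_iL_i$. For $t\ge\tau$, the gradients of $\hf$ and of each $\hf_i$ are $L$-Lipschitz. Assumption~\ref{as:est} does not require the models to be convex.

We evaluate the learning error on the set
\[
  X_t\triangleq
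  \begin{cases}
    \{\bar x_t,x_\star(t)\} & \text{if $\hP_{i,t}\succeq0$ for all $i$},\\
    \conv\{x_{1,t},\dots,x_{N,t},x_\star(t),\hxs(t)\} & \text{otherwise},
  \end{cases}
\]
and define
\[
  \Delta_t\triangleq\sum_{i=1}^N\max_{x\in X_t}|E_{i,t}(x)|,\qquad
  c_U(T)\triangleq\sum_{t=\tau}^T\Delta_t .
\]
Some conclusions use one of two further conditions, both from~\cite{source}. The time $\tau$ may be enlarged to meet them.
\begin{itemize}
  \item[(C)] \emph{Convex models:} $\hP_{i,t}\succeq0$ for all $i$ and all $t\ge\tau$.
  \item[(B)] \emph{Bounded error:} $\Delta_t\le c_u$ for a constant $c_u$ and all $t\ge\tau$.
\end{itemize}

\begin{assumption}\label{as:graph}
The communication digraph is strongly connected. Its weight matrix $\mathcal W=[w_{ij}]$ is doubly stochastic, and $w_{ij}>0$ exactly when $j=i$ or $j$ is an in-neighbor of $i$.
\end{assumption}

Let $W\triangleq\mathcal W\otimes I_n$ and $\sigma\triangleq\|W-J\|$. Lemma~\ref{lem:mix} shows that $\sigma<1$.

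\section{The Algorithm and Its Guarantees}

\subsection{Algorithm Description}

Let $\chi(x)\triangleq\col(1,x,\frac12x\otimes x)$ and $\chi_{i,t}\triangleq\chi(x_{i,t})$. Then $U_i(x)=\xi_{i,\star}^\top\chi(x)$, where $\xi_{i,\star}$ lists $r_i$, $q_i$ and the entries of $P_i$. The model is $\hU_{i,t}(x)=\hat\xi_{i,t}^\top\chi(x)$.

The algorithm of~\cite{source} starts from an arbitrary $x_{i,0}$, with $\hat\xi_{i,0}=0$, $R_{i,0}=\eta I$ for some $\eta>0$, and $d_{i,0}=g_{i,0}=\nabla\hf_i(x_{i,0};0)$. At each $t\ge1$, agent $i$ first moves to
\begin{equation}\label{eq:x}
  x_{i,t}=\sum_jw_{ij}x_{j,t-1}-\alpha d_{i,t-1}.
\end{equation}
It then collects $y_{i,t}$ and updates its model,
\begin{equation}\label{eq:rls}
\begin{aligned}
  R_{i,t}&=R_{i,t-1}-\frac{R_{i,t-1}\chi_{i,t}\chi_{i,t}^\top R_{i,t-1}}{1+\chi_{i,t}^\top R_{i,t-1}\chi_{i,t}},\\
  \hat\xi_{i,t}&=\hat\xi_{i,t-1}+(y_{i,t}-\chi_{i,t}^\top\hat\xi_{i,t-1})R_{i,t}\chi_{i,t}.
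\end{aligned}
\end{equation}
Finally it updates its tracker,
\begin{equation}\label{eq:d}
  g_{i,t}=\nabla\hf_i(x_{i,t};t),\qquad
  d_{i,t}=\sum_jw_{ij}d_{j,t-1}+g_{i,t}-g_{i,t-1}.
\end{equation}

\subsection{Recursive Least Squares}

The proofs of the two theorems do not use~\eqref{eq:rls}. The next lemma only connects Section~\ref{sec:ass} with the excitation hypotheses of~\cite[Lemma~3.1]{source}. Let $\mathcal S$ be the space of vectors in $\R^{1+n+n^2}$ whose last $n^2$ entries form a symmetric matrix. It contains every $\chi(x)$ and every $\xi_{i,\star}$.

\begin{lemma}\label{lem:rls}
Let Assumption~\ref{as:costs} hold. For each $i$, suppose that $\{(\chi_{i,t},y_{i,t})\}_t$ is stationary and ergodic, that $\E[\chi_{i,t}\chi_{i,t}^\top]$ is finite and positive definite on $\mathcal S$, and that $\{\chi_{i,t}\epsilon_{i,t}\}_t$ is a square-integrable martingale difference sequence. Then $\hat\xi_{i,t}\to\xi_{i,\star}$ almost surely. In particular, (C) holds, and Assumption~\ref{as:est}(i) holds for every $\mu>1$. Moreover, $T^{-1/2}\sum_{t\le T}\|\hat\xi_{i,t}-\xi_{i,\star}\|$ is bounded in probability.
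\end{lemma}

The proof is in Appendix~\ref{app:rls}.

\subsection{Dynamic Gradient Tracking}

Define
\begin{equation}\label{eq:const}
\begin{gathered}
  K\triangleq\frac{4(L+1)}{1-\sigma},\qquad
  \bar\alpha\triangleq\frac{(1-\sigma)m_V}{3K^2},\qquad
  \rho\triangleq1-\frac{\alpha m_V}{2},\\
  c\triangleq\sqrt{Nc_\nabla^2+c_x^2},\qquad \bar c\triangleq\frac{c}{1-\rho}.
\end{gathered}
\end{equation}
Since $m_V\le L\le K/4$, every $\alpha\in(0,\bar\alpha]$ satisfies $\alpha\le N/L$ and $\alpha m_V\le(1-\sigma)/2$. Hence $\frac{1+\sigma}2\le\rho<1$.

\begin{theorem}\label{thm:track}
Let Assumptions~\ref{as:costs}--\ref{as:graph} and (C) hold, and let $0<\alpha\le\bar\alpha$. Then, almost surely,
\[
  \hf(\bar x_t;t)-\hf_\star(t)\le\frac{L(Nc_\nabla^2+c_x^2)}{2(1-\rho)^2}+O(\rho^t).
\]
Moreover, $\limsup_TC_T\le\bar c^2$ and the sequence $\bar x_t$ is bounded.
\end{theorem}

The proof is in Appendix~\ref{app:track}.

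\subsection{Regret Analysis}

The main theorem is proved in Appendix~\ref{app:regret}.

\begin{theorem}\label{thm:regret}
Let Assumptions~\ref{as:costs}--\ref{as:graph} hold, let $0<\alpha\le\bar\alpha$, and put $\gamma\triangleq2+64L/m$. There is an almost surely finite random variable $\beta$ such that, almost surely and for all $T$,
\begin{equation}\label{eq:regret}
  R_T\le\beta+\gamma\,c_U(T)+T\,\frac{L(Nc_\nabla^2+c_x^2)}{2(1-\rho)^2}.
\end{equation}
If (C) or (B) holds, then
\[
  \limsup_{T\to\infty}\frac{R_T}{T}\le\gamma\limsup_{T\to\infty}\frac{c_U(T)}{T}+\frac L2\bar c^2<\infty .
\]
Finally, $\limsup_TC_T\le\bar c^2$ under (C), and also under (B) once $\bar c^2\ge8c_u/m$.
\end{theorem}

The last requirement only asks for a small step-size, because $\bar c=2c/(\alpha m_V)$ and the upper bounds $c_x,c_\nabla$ may always be taken positive. If one insists on $c=0$ and only (B) holds, the proof gives just $\limsup_TC_T\le4c_u/m$.

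Under the hypotheses of Lemma~\ref{lem:rls}, Theorem~\ref{thm:track} shows that the sets $X_t$ stay bounded. Then $c_U(T)=O(\sqrt T)$ with high probability.

\subsection{Relation to the Original Statements}\label{sec:compare}

\emph{Form of the conclusions.} The limits in~\cite{source} are printed as equalities. They must be read as upper bounds: for $N=1$ one has $C_T=0$ whatever the value of $\bar c$. Our proofs hold path by path. For each $\delta>0$, the variables $\tau$ and $\beta$ lie below deterministic constants with probability at least $1-\delta$, which gives the high-probability statements. Boundedness of optimizers and estimates is understood uniformly in time, as in the proofs of~\cite{source}.

\emph{Tracking.} Assumption~2.3 of~\cite{source} implies our Assumption~\ref{as:est} and (C). Thus Theorem~\ref{thm:track} contains \cite[Theorem~3.2]{source}.

\emph{Regret.} Theorem~3.3 of~\cite{source} omits the convexity hypothesis because Lemma~A.4 there asserts it for RLS. The proof of that lemma relies on excitation hypotheses that the theorem does not list. Theorem~\ref{thm:regret} covers both possible readings.

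\begin{enumerate}
\item \emph{With excitation.} Lemma~\ref{lem:rls} supplies (C) and Assumption~\ref{as:est}(i). Then $c_U$ involves only $\bar x_t$ and $x_\star(t)$, the two points used in the original proof. We ask for positive definiteness only on $\mathcal S$, since $\chi(x)$ has repeated entries when $n\ge2$.

\item \emph{Without excitation.} Assumption~2.3 of~\cite{source} opens by requiring bounded estimates. With the bound fixed before the step-size, this gives Assumption~\ref{as:est}(i) for some $\mu$. Part~(ii) is then assumed outright, since otherwise $c_x$ and $c_\nabla$ are undefined. Condition (B) is implied by the bounded-error hypothesis that~\cite{source} uses to obtain $c_U=O(T)$. The definition of $c_U$ in~\cite{source} leaves the evaluation point free, and we use $X_t$. Section~\ref{sec:example} shows that the two points of the first reading would not suffice here.
\end{enumerate}

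In the second reading one may prescribe a smaller $\mu>1$, with constant $L'<L$. Our bounds imply the corresponding ones for $L'$ after replacing $1-\rho$ by $(1-\rho)\sqrt{L'/L}$.

\begin{remark}
The statements of~\cite{source} only ask for a sufficiently small step-size, and we have not optimized $\bar\alpha$. It scales as $(1-\sigma)^3$, whereas the longer analyses in~\cite{yuan,alghunaim26} reach $(1-\sigma)^2$ for a variant of the method.
\end{remark}

\section{Analytical Example}\label{sec:example}

Take $N=n=1$, zero noise, $\eta\ge1$ and $x_0=2$. With $\kappa_t\triangleq9\eta t/(1+9\eta t)$, let
\begin{align*}
  U(x)&=\tfrac32(x-2)(x-3)-(1+x)^2, & \phi(x)&=-\tfrac34(x-2)^2+\dist(x,[1,4])^2,\\
  V(x;0)&=(x-2)^2, & V(x;t)&=\phi(x)+\kappa_t(1+x)^2\quad(t\ge1).
\end{align*}
Here $U''=1$, and $\kappa_t\in[\frac9{10},1)$ for $t\ge1$. So we may take $m_V=\frac3{10}$ and $L_V=\frac52$.

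We claim that $x_t=2$ for all $t$, for every step-size. Indeed $d_0=0$, so $x_1=2$. Suppose $x_1=\dots=x_t=2$. Since $\chi(2)=\col(1,2,2)$ and $U(2)=-9$, formula~\eqref{eq:closed} gives $\hat\xi_t=-\kappa_t\chi(2)$, that is,
\[
  \hU_t(x)=-\kappa_t(1+x)^2,\qquad \hf(\cdot;t)=\phi .
\]
Hence $d_t=\phi'(2)=0$ and $x_{t+1}=2$.

The function $\phi$ is coercive, and its critical points are $-2$, $2$ and $10$, with values $-3$, $0$ and $-12$. Thus $\hxs(t)=10$, and Assumption~\ref{as:est} holds with $\mu=2$ and $c_x=c_\nabla=0$. Yet $\hP_t=-2\kappa_t<0$ for all $t\ge1$. So RLS alone does not guarantee (C).

For $t\ge1$, the true cost and the model error are
\begin{align*}
  f(x;t)&=\tfrac34(x-2)(x-4)+\dist(x,[1,4])^2-(1-\kappa_t)(1+x)^2,\\
  E_t(x)&=(1-\kappa_t)(1+x)^2-\tfrac32(x-2)(x-3).
\end{align*}
Since $1-\kappa_t=O(1/t)$, strong convexity gives $x_\star(t)=3+O(1/t)$. Therefore
\[
  R_T=\tfrac34T+O(\log T),\qquad
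  \sum_{t=1}^T\big(|E_t(\bar x_t)|+|E_t(x_\star(t))|\big)=O(\log T).
\]
The drift term in~\eqref{eq:regret} is zero. The bound would therefore be false if the error of a nonconvex model were measured only at $\bar x_t$ and $x_\star(t)$.

\section{Conclusions}

We derived the tracking and regret bounds for personalized gradient tracking from one scalar recursion. The network enters through a single estimate on zero-sum perturbations. Learning enters through a second difference of the model error, which also covers models that never become convex.

\appendix
\section{Appendix}

Fix a sample path with $\tau<\infty$, and let $\bx_t,\bd_t,\bg_t$ stack the local variables. For $t\ge\tau$, put $\bg_t^\star\triangleq\col\big(\nabla\hf_i(\hxs(t);t)\big)_{i=1}^N$ and
\[
  \be_t\triangleq\bx_t-\one\hxs(t),\qquad
  \bu_t\triangleq\bg_t-\bg_t^\star,\qquad
  \bz_t\triangleq\bd_t-\bu_t .
\]
Since $JW=J$ and $\bd_0=\bg_0$, update~\eqref{eq:d} gives $J\bd_t=J\bg_t$. Optimality gives $J\bg_t^\star=0$. Hence $\bz_t$ is zero-sum. In these variables, \eqref{eq:x} and~\eqref{eq:d} read
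\begin{align}
  \bx_{t+1}-\one\hxs(t)&=W(\be_t-\alpha\bu_t)-\alpha\big(\bz_t+(I-W)\bu_t\big),\label{eq:e}\\
  \bz_{t+1}&=W\bz_t-(I-W)\bu_t+\bg_{t+1}^\star-\bg_t^\star .\label{eq:z}
\end{align}
We follow the single quantity $\Phi_t$, and measure the failure of convexity by $\nu_t$:
\[
  \Phi_t\triangleq\max\{\|\be_t\|,\ \|\bz_t\|/K\},\qquad
  \nu_t\triangleq\max\Big\{0,\ -\sum_ie_{i,t}^\top\hP_{i,t}e_{i,t}\Big\}.
\]

Two elementary facts will be used, for $\theta\in[0,1)$. By convexity of the square,
\begin{equation}\label{eq:young}
  (\theta a+b)^2\le\theta a^2+\frac{b^2}{1-\theta}.
\end{equation}
If nonnegative sequences satisfy $a_{t+1}\le\theta a_t+(1-\theta)b_t$ for $t\ge\tau$, then unrolling gives
\begin{equation}\label{eq:unroll}
  \limsup_ta_t\le\limsup_tb_t,\qquad
  \sum_{t=\tau}^Ta_t\le\frac{a_\tau}{1-\theta}+\sum_{t=\tau}^Tb_t .
\end{equation}

\subsection{Intermediate Results}

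The following two lemmas are proved in Appendices~\ref{app:mix} and~\ref{app:step}.

\begin{lemma}\label{lem:mix}
Under Assumption~\ref{as:graph}, $\|W\|\le1$ and $\sigma<1$. For every $\bp$ and every zero-sum $\bv$,
\[
  \|W\bp+\bv\|^2\le\|\bp\|^2+\frac{\|\bv\|^2}{1-\sigma}.
\]
\end{lemma}

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{as:costs}--\ref{as:graph}, for $0<\alpha\le\bar\alpha$ and $t\ge\tau$,
\begin{equation}\label{eq:main}
  \Phi_{t+1}^2\le\rho\,\Phi_t^2+(1-\rho)N\Big(\bar c^2+\frac{8\nu_t}{m}\Big).
\end{equation}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:track}}\label{app:track}

We first record two bounds that do not need (C). Since $\hf(\cdot;t)$ has an $L$-Lipschitz gradient that vanishes at $\hxs(t)$,
\begin{equation}\label{eq:gap}
  \hf(\bar x_t;t)-\hf_\star(t)\le\frac L2\|\bar x_t-\hxs(t)\|^2\le\frac{L}{2N}\Phi_t^2 .
\end{equation}
Next, $\|\bd_t\|\le\|\bz_t\|+L\|\be_t\|\le2K\Phi_t$. Applying $I-J$ to $\bx_{t+1}=W\bx_t-\alpha\bd_t$ gives $\sqrt{C_{t+1}}\le\sigma\sqrt{C_t}+2\alpha K\Phi_t$. Because $K\ge4Nm_V$, we have $\frac{2\alpha K}{1-\sigma}\le\frac{2m_V}{3K}\le\frac1{6N}$. Using~\eqref{eq:unroll} on this recursion and on~\eqref{eq:main},
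\begin{equation}\label{eq:cons}
  \limsup_tC_t\le\frac{1}{36N^2}\limsup_t\Phi_t^2\le\frac{\bar c^2}{2}+\frac{1}{4m}\limsup_t\nu_t .
\end{equation}

Under (C) we have $\nu_t=0$, so~\eqref{eq:main} gives $\Phi_t^2\le N\bar c^2+\rho^{t-\tau}\Phi_\tau^2$. The first two claims follow from~\eqref{eq:gap} and~\eqref{eq:cons}. Also, $\hf(\cdot;t)$ is $m$-strongly convex, so
\[
  m\|\hxs(t)-x_\star(t)\|\le\|\nabla\hf(x_\star(t);t)\|=\Big\|\sum_i\nabla E_{i,t}(x_\star(t))\Big\| .
\]
The right side is bounded, because $x_\star(t)$ and the estimates are. Hence $\hxs(t)$ is bounded, and by~\eqref{eq:gap} so is $\bar x_t$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

Let $t\ge\tau$. We claim that $\nu_t\le16\Delta_t$. If all $\hP_{i,t}\succeq0$, then $\nu_t=0$. Otherwise $X_t$ contains $a=x_{i,t}$, $b=\hxs(t)$ and their midpoint. Since $P_i\succeq0$ and $E_{i,t}$ is quadratic,
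\[
  e_{i,t}^\top\hP_{i,t}e_{i,t}\ge e_{i,t}^\top(\hP_{i,t}-P_i)e_{i,t}
  =4\Big(E_{i,t}(a)+E_{i,t}(b)-2E_{i,t}\big(\tfrac{a+b}2\big)\Big).
\]
The right side is at least $-16\max_{X_t}|E_{i,t}|$. Summing over $i$ proves the claim.

Now $f=\hf-\sum_iE_{i,t}$ and $\hf(x_\star(t);t)\ge\hf_\star(t)$. With~\eqref{eq:gap}, this gives
\[
  f(\bar x_t;t)-f_\star(t)\le\hf(\bar x_t;t)-\hf_\star(t)+2\Delta_t\le\frac{L}{2N}\Phi_t^2+2\Delta_t .
\]
Sum over $\tau\le t\le T$ and apply~\eqref{eq:unroll} to~\eqref{eq:main}:
\[
  R_T\le\underbrace{R_{\tau-1}+\frac{L\Phi_\tau^2}{2N(1-\rho)}}_{\beta}+\frac L2\bar c^2\,T+\sum_{t=\tau}^T\Big(\frac{4L}{m}\nu_t+2\Delta_t\Big).
\]
This also holds for $T<\tau$, as $R_T$ is nondecreasing. The claim now yields~\eqref{eq:regret}.

The sequence $\Delta_t$ is bounded under (B) by hypothesis. It is bounded under (C) because $\bar x_t$, $x_\star(t)$ and the estimates are bounded. Dividing~\eqref{eq:regret} by $T$ gives the bound on the average regret. The consensus bound is~\eqref{eq:cons}, with $\nu_t=0$ under (C) and $\nu_t\le16c_u$ under (B). \qed

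\subsection{Proof of Lemma~\ref{lem:mix}}\label{app:mix}

By Jensen's inequality, $\|W\bp\|^2\le\sum_{i,j}w_{ij}\|p_j\|^2=\|\bp\|^2$. Since $w_{ii}>0$, equality forces $p_j=p_i$ along every edge, hence $\bp=J\bp$. So the norm of $W$ on the zero-sum subspace, which is $\sigma$, is less than one.

Put $\bp_\perp\triangleq\bp-J\bp$. Then $W\bp+\bv$ is the sum of $J\bp$ and the zero-sum vector $W\bp_\perp+\bv$. By orthogonality and~\eqref{eq:young},
\[
  \|W\bp+\bv\|^2\le\|J\bp\|^2+\big(\sigma\|\bp_\perp\|+\|\bv\|\big)^2
  \le\|J\bp\|^2+\|\bp_\perp\|^2+\frac{\|\bv\|^2}{1-\sigma}.\qquad\qed
\]

\subsection{Proof of Lemma~\ref{lem:step}}\label{app:step}

Smoothness of the $\hf_i$ and strong convexity of the $V_i$ give $\|\bu_t\|\le L\|\be_t\|$ and $\be_t^\top\bu_t\ge m_V\|\be_t\|^2-\nu_t$. Expanding the square,
\[
  \|\be_t-\alpha\bu_t\|^2\le(1-2\alpha m_V+\alpha^2L^2)\Phi_t^2+2\alpha\nu_t .
\]
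The vector $\bz_t+(I-W)\bu_t$ is zero-sum, and its norm is at most $(K+2L)\Phi_t\le\frac32K\Phi_t$. Apply Lemma~\ref{lem:mix} to~\eqref{eq:e}, and use $L\le K/4$ and $\alpha\le\bar\alpha$:
\[
  \|\bx_{t+1}-\one\hxs(t)\|^2
  \le\Big(1-2\alpha m_V+\frac{3\alpha^2K^2}{1-\sigma}\Big)\Phi_t^2+2\alpha\nu_t
  \le\rho^2\Phi_t^2+2\alpha\nu_t .
\]
Replacing $\hxs(t)$ by $\hxs(t+1)$ changes the norm on the left by at most $\sqrt Nc_x\le\sqrt Nc$.

Next, Assumption~\ref{as:est} gives $\|\bg_{t+1}^\star-\bg_t^\star\|\le\sqrt N(c_\nabla+Lc_x)\le K\sqrt Nc$. Since $\bz_t$ is zero-sum and $\sigma+2L/K\le\frac{1+\sigma}2\le\rho$, equation~\eqref{eq:z} yields
\[
  \|\bz_{t+1}\|/K\le(\sigma+2L/K)\Phi_t+\sqrt Nc\le\rho\,\Phi_t+\sqrt Nc .
\]
Together, the two estimates give $\Phi_{t+1}\le(\rho^2\Phi_t^2+2\alpha\nu_t)^{1/2}+\sqrt Nc$. By~\eqref{eq:young} with $\theta=\rho$,
\[
  \Phi_{t+1}^2\le\rho\,\Phi_t^2+\frac{2\alpha\nu_t}{\rho}+\frac{Nc^2}{1-\rho}.
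\]
This implies~\eqref{eq:main}, because $2\alpha/\rho\le4\alpha=8(1-\rho)N/m$. \qed

\subsection{Proof of Lemma~\ref{lem:rls}}\label{app:rls}

Drop the index $i$ and let $M_t\triangleq\sum_{s=1}^t\chi_s\epsilon_s$. By the Sherman--Morrison formula, \eqref{eq:rls} says that $R_t^{-1}=R_{t-1}^{-1}+\chi_t\chi_t^\top$ and $R_t^{-1}\hat\xi_t=R_{t-1}^{-1}\hat\xi_{t-1}+\chi_ty_t$. Hence
\begin{equation}\label{eq:closed}
  \Big(\eta^{-1}I+\sum_{s=1}^t\chi_s\chi_s^\top\Big)(\hat\xi_t-\xi_\star)=M_t-\eta^{-1}\xi_\star .
\end{equation}
The matrix is invertible and preserves $\mathcal S$, and the right side lies in $\mathcal S$. So $\hat\xi_t\in\mathcal S$.

Birkhoff's theorem states that the sample means of an integrable stationary ergodic sequence converge almost surely to its expectation. It gives $\frac1t\sum_{s\le t}\chi_s\chi_s^\top\to\E[\chi_1\chi_1^\top]$ and $M_t/t\to0$. Thus, for an almost surely finite $\Gamma$ and all $t\ge1$,
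\[
  \|\hat\xi_t-\xi_\star\|\le\Gamma\,\frac{1+\|M_t\|}{t}\longrightarrow0 .
\]
The eigenvalues of $P_i$ lie in the open interval $(0,\mu L_i)$, so eventually those of $\hP_{i,t}$ do too.

Finally, martingale differences are orthogonal, so $\E\|M_t\|=O(\sqrt t)$. Hence $\E\sum_{t\le T}(1+\|M_t\|)/t=O(\sqrt T)$, and Markov's inequality gives the last claim. \qed

\end{document}
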